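# Beyond Concentration: A Short Proof of Optimal Regret for the Certainty Equivalent Heuristic in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang (2025) proved that the Certainty Equivalent (CE) heuristic has low regret in online linear programming for two broad classes of request distributions, with no non-degeneracy condition. In terms of a parameter $\beta$ of the reward distributions, their bound is $O((\log T)^2)$ for $\beta=0$ and $O\big(T^{\frac{\beta}{2+2\beta}}(\log T)^{\frac{2+\beta}{2+2\beta}}\big)$ for $\beta>0$. Their proof controls the dual solutions of random linear programs through empirical process theory.

We give a short, self-contained proof that uses neither hindsight dual solutions nor concentration inequalities. It follows a smoothed fluid value along the trajectory of CE and bounds its drift by a second-order expansion. For the same algorithm and assumptions, it gives $O(\log T)$ for $\beta=0$ and $O\big(T^{\frac{\beta}{2+2\beta}}\big)$ for $\beta>0$. These bounds hold for every initial inventory, even against the larger fluid benchmark, and they match the known lower bounds.

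*Key Words*: Certainty Equivalent Heuristic, Online Linear Programming, Regret Analysis, Degeneracy, Potential Functions

## 1 Introduction

In online linear programming (OLP), a decision maker holds a fixed stock of several resources and must accept or reject each of $T$ random requests on arrival. The CE heuristic re-solves a deterministic fluid model in every period. It accepts a request when the reward covers the dual price of the resources consumed.

Classical analyses of CE assume that the fluid model is non-degenerate. Chen and Wang (2025, Theorem 3.1) removed this assumption for two classes of continuous reward distributions. Their proof compares the fluid price in each period with the optimal prices of two hindsight linear programs. The comparison needs two uniform deviation bounds, each obtained from bracketing entropy estimates, a maximal inequality and peeling. It also costs a logarithmic factor. This raises a question:

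> *Can their theorem be proved directly from the fluid problem that CE solves?*

We show that it can.

**A simpler analysis.** Our proof rests on three short lemmas.

1. The noise in the resource consumption of CE is controlled by the Bregman divergence of the fluid dual objective (Lemma 4.1).
2. The minimum of a convex function is well approximated by the logarithm of a ratio of two integrals (Lemma 4.2).
3. Applied to the fluid dual, this approximation loses little in expectation in each period (Lemma 4.3).

The tools are convexity, a change of variables, and the inequality $e^z\le 1+z+z^2$ for $|z|\le1$. No result of Chen and Wang is used in the proof.

**A stronger guarantee.** The same argument removes the extra logarithmic factors, as Table 1 shows. In particular, it confirms the $O(\log T)$ rate that Chen and Wang suggest, in their first footnote, for a degenerate single-resource example.

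*Table 1: Regret of CE under Assumption 2.1 or 2.2, with $\gamma=\beta/(2+2\beta)$.*

| | Benchmark | $\beta=0$ | $\beta>0$ |
|---|---|---|---|
| Chen and Wang (2025) | hindsight | $O((\log T)^2)$ | $O(T^\gamma(\log T)^{1-\gamma})$ |
| Theorem 3.1 below | fluid and hindsight | $O(\log T)$ | $O(T^\gamma)$ |
| Lower bound for any policy | hindsight | $\Omega(\log T)$ | $\Omega(T^\gamma)$ |

### 1.1 Related Literature

**Analysis of CE.** With finitely many request types, CE has bounded regret under non-degeneracy (Jasin and Kumar, 2012) and can lose order $\sqrt T$ without it (Bumpensanti and Wang, 2020). For continuous distributions, logarithmic regret goes back to Lueker (1998) in the case of one resource. Li and Ye (2022), Balseiro, Besbes and Pizarro (2023) and Bray (2024) treat several resources under non-degeneracy. Jiang, Ma and Zhang (2022) replace non-degeneracy by uniform second-order growth.

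The closest work is Chen and Wang (2025), to whom the assumptions and the original theorem are due. Lemma 4.1 is a one-sided variant of a variance estimate in the proof of their Lemma 5.2. Our Appendix A shortens the connectedness and small-ball argument of their Appendix F.

**Other policies.** Besbes, Kanoria and Kumar (2024) identified the rates $T^\gamma$ in the multisecretary problem. Zhang (2026) obtains such rates, up to logarithms, for a policy based on expected hindsight values, in a model with finitely many consumption directions and possibly non-unique duals. Lyu (2026) obtains $O(\log T)$ for a first-order method under non-degeneracy. We know of no earlier proof of the rates in Theorem 3.1 for CE under the present assumptions.

**Sources of the technique.** Telescoping the value of a relaxation along a policy's trajectory is standard (Vera and Banerjee, 2021; Jiang, Ma and Zhang, 2022). Our treatment of a nearly depleted resource follows Balseiro, Lu and Mirrokni (2023).

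The bound on the Gibbs mean in Lemma 4.2 is due to Kalai and Vempala (2006) for linear functions; see de Klerk and Laurent (2018) for convex ones. We prove it by shrinking the domain toward a minimizer, as in Blum and Kalai (1999).

Second-order expansions of log-partition functions come from online learning (Cesa-Bianchi, Mansour and Stoltz, 2007). There they are combined with the Bernstein condition of Bartlett and Mendelson (2006) to obtain fast rates (Koolen, Grünwald and van Erven, 2016). Lemma 4.1 plays the role of that condition. Our contribution is to apply these ideas to the unmodified CE heuristic, through a ratio of two partition functions.

### 1.2 Organization

Section 2 gives the model and Section 3 states the theorem. Section 4 proves it, apart from the case of Lemma 4.1 concerning the second distribution class, which is in Appendix A. Section 5 concludes.

## 2 Problem Formulation

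### 2.1 Model

There are $m$ resources with initial inventory $b_0=b\in\mathbb R^m_{\ge0}$. The requests $(a_t,r_t)$, $t=1,\dots,T$, are independent copies of a pair $(a,r)$ with known law $F$. After seeing request $t$, a policy chooses $x_t\in\{0,1\}$ subject to $b_t:=b_{t-1}-a_tx_t\ge0$. Its reward through period $t$ is $R_t=\sum_{j\le t}r_jx_j$.

**Performance metric.** The hindsight and fluid benchmarks are

$$V^{\rm hind}=\mathbb E\max\Big\{\sum_t r_tz_t:\ \sum_t a_tz_t\le b,\ z\in[0,1]^T\Big\},$$

$$V^{\rm fluid}=\sup\big\{T\,\mathbb E[r\,z(a,r)]:\ T\,\mathbb E[a\,z(a,r)]\le b,\ 0\le z(\cdot)\le1\big\}.$$

If $z^*$ is a hindsight optimum, then $z(a,r)=\frac1T\sum_t\mathbb E[z_t^*\mid(a_t,r_t)=(a,r)]$ is fluid feasible with value $V^{\rm hind}$. Hence $V^{\rm hind}\le V^{\rm fluid}$. The *hindsight regret* is $V^{\rm hind}-\mathbb ER_T$, and the *fluid regret* is $V^{\rm fluid}-\mathbb ER_T$.

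### 2.2 The Certainty Equivalent Heuristic

Let $G(\mu)=\mathbb E(r-a^\top\mu)^+$. In period $t<T$, CE computes

$$\lambda_t\in\operatorname*{arg\,min}_{\mu\ge0}\ \big\{b_{t-1}^\top\mu+(T-t)\,G(\mu)\big\}. \tag{1}$$

It accepts request $t$ exactly when $r_t\ge a_t^\top\lambda_t$ and $a_t\le b_{t-1}$. This is Algorithm 1 of Chen and Wang, with the objective multiplied by $T-t$. The minimizer may be selected by any measurable rule based on the past. Any feasible decision may be taken in period $T$.

### 2.3 Assumptions

Let $S$ be the support of $a$, and let $F_a$ be the conditional distribution function of $r$ given $a$. The two distribution classes of Chen and Wang share the following conditions.

* **(Boundedness)** $a\in[\underline A,\bar A]^m$ and $r\in[0,\bar r]$, where $\underline A,\bar r>0$.
* **(Hölder bounds)** For each $a\in S$, the law $F_a$ has no atoms and its support is an interval $[l(a),u(a)]$. There are constants $\beta\ge0$ and $\nu,c_\beta,c_\nu>0$ such that, whenever $l(a)\le z_1<z_2\le u(a)$,

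$$c_\beta(z_2-z_1)^{1+\beta}\le F_a(z_2)-F_a(z_1)\le c_\nu(z_2-z_1)^\nu. \tag{2}$$

Chen and Wang treat the absence of atoms as part of their Hölder condition; we have only made it explicit.

**Assumption 2.1.** The shared conditions hold, and $l(a)=0$ for all $a\in S$.

**Assumption 2.2.** The shared conditions hold, together with the following.

1. $S$ is convex and compact, and $a$ has a density that is at least $l_f>0$ on $S$.
2. The functions $l$ and $u$ are $c_L$-Lipschitz.
3. For some $a_o\in S$ and $r_0>0$, we have $l=0$ on $S\cap B(a_o,r_0)$, where $B$ denotes a Euclidean ball.

**Additional notation.** We write

$$p=2+\beta,\qquad \gamma=\frac12-\frac1{2(1+\beta)},\qquad L=\frac{\bar r\bar A}{\underline A},\qquad \Omega=\Big\{\mu\in\mathbb R^m_{\ge0}:\ \sum_i\mu_i\le\frac{\bar r}{\underline A}\Big\}.$$

For $\mu\in\Omega$, each of $r$, $a^\top\mu$ and $G(\mu)$ lies in $[0,L]$. Also, $G(\mu)=0$ whenever $\mu\ge0$ and $\sum_i\mu_i\ge\bar r/\underline A$.

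## 3 Main Results

### 3.1 Achievable regret

**Theorem 3.1.** *Under Assumption 2.1 or Assumption 2.2, for every $b\ge0$ and $T\ge2$, CE satisfies*

$$V^{\rm hind}-\mathbb ER_T\ \le\ V^{\rm fluid}-\mathbb ER_T\ \le\ L+\begin{cases}C\,\lceil\log_2T\rceil,&\beta=0,\\[4pt] \dfrac{C}{1-2^{-\gamma}}\;T^{\frac12-\frac1{2(1+\beta)}},&\beta>0.\end{cases}$$

*Here $C=16mL+4(Km)^{2/p}(4L)^{2/p-1}$, and $K$ is the constant of Lemma 4.1. In particular, $C$ does not depend on $b$ or $T$.*

Since $\log T>1$ for $T>3$, this implies Theorem 3.1 of Chen and Wang (2025) in full.

**Remark 3.1.** Under Assumption 2.1, $C$ depends only on $m$, $L$, $\beta$ and $c_\beta$. If in addition $\beta=0$, then $C\le m(24L+16/c_\beta)$. Under Assumption 2.2, $C$ also depends on the other constants of that assumption and on the shape of $S$, as does the constant of Chen and Wang.

### 3.2 Comparison with lower bounds

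There are multisecretary instances ($m=1$, $a\equiv1$) satisfying Assumption 2.1 on which every policy has hindsight regret at least of order $\log T$ for $\beta=0$, and at least of order $T^\gamma$ for $\beta>0$. See Chen and Wang (2025, Proposition 3.2), which draws on Bray (2024) and Besbes, Kanoria and Kumar (2024). The dependence on $T$ in Theorem 3.1 is therefore optimal. These lower bounds play no part in the proof.

## 4 Proof

### 4.1 Regret decomposition

For $\mu\in\Omega$, define

$$H_t(\mu)=R_t+b_t^\top\mu+(T-t)\,G(\mu),\qquad M_t=\min_\Omega H_t .$$

The function $H_t$ is continuous and convex. It adds the reward already collected to a dual bound on the reward still available.

Every fluid feasible $z$ and every $\mu\in\Omega$ satisfy $T\,\mathbb E[rz]\le b^\top\mu+T\,\mathbb E[(r-a^\top\mu)z]\le H_0(\mu)$. Hence $V^{\rm fluid}\le M_0$.

Let $\sigma$ be the first $t\ge0$ at which either $t=T-1$ or some coordinate of $b_t$ is below $\bar A$. Then $M_\sigma\le R_\sigma+L$. Indeed, if $\sigma=T-1$, evaluate $H_\sigma$ at $0$. If coordinate $i$ of $b_\sigma$ is below $\bar A$, evaluate it at $(\bar r/\underline A)e_i$, where $G$ vanishes. Since $R_\sigma\le R_T$,

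$$V^{\rm fluid}-\mathbb ER_T\ \le\ L+\mathbb E[M_0-M_\sigma]. \tag{3}$$

### 4.2 A moment bound

For $\lambda\in\Omega$, write $x_\lambda=\mathbf 1\{r\ge a^\top\lambda\}$. Since $\mathbb P(r=a^\top\lambda)=0$, the function $G$ is differentiable at $\lambda$, with $\nabla G(\lambda)=-\mathbb E[a\,x_\lambda]$. Its Bregman divergence is

$$D_\lambda(\mu):=G(\mu)-G(\lambda)+\mathbb E[x_\lambda\,a^\top(\mu-\lambda)]=\mathbb E\big[\,|r-a^\top\mu|\,\mathbf 1\{x_\lambda\ne x_\mu\}\big]. \tag{4}$$

The equality holds because both sides equal $\mathbb E[(x_\mu-x_\lambda)(r-a^\top\mu)]$. In particular, $0\le D_\lambda\le L$ on $\Omega$.

The next lemma is the only place where (2) and the conditions on the reward supports are used.

**Lemma 4.1.** *Under either assumption, there is a constant $K$ such that, for all $\lambda,\mu\in\Omega$,*

$$\mathbb E\big[x_\lambda\,|a^\top(\mu-\lambda)|^p\big]\le K\,D_\lambda(\mu).$$

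*Proof.* Fix $\varepsilon\in(0,\frac12]$. Given $a$, put $y=a^\top\lambda$, $\delta=a^\top(\mu-\lambda)$ and $q=1-F_a(y)=\mathbb E[x_\lambda\mid a]$. If $r$ lies strictly between $y$ and $y+\varepsilon\delta$, then $x_\lambda\ne x_\mu$ and $|r-a^\top\mu|\ge|\delta|/2$. So (4) gives

$$D_\lambda(\mu)\ge\tfrac12\,\mathbb E\big[|\delta|\,I\big],\qquad\text{where } I=|F_a(y+\varepsilon\delta)-F_a(y)|.$$

Call $a$ *good* if $l(a)=0$ or $y\ge l(a)+\varepsilon L$. For good $a$, both $y$ and $y+\varepsilon\delta$ are at least $l(a)$, because $y$ and $y+\delta$ lie in $[0,L]$. There are then three possibilities.

* If $y>u(a)$, then $q=0$.
* If $y\le u(a)<y+\varepsilon\delta$, then $I=q$.
* Otherwise both points lie in $[l(a),u(a)]$, and $I\ge c_\beta(\varepsilon|\delta|)^{1+\beta}$ by (2).

In each case $I\ge q\min\{1,c_\beta(\varepsilon|\delta|)^{1+\beta}\}$. Since $1\ge(|\delta|/L)^{1+\beta}$, we obtain

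$$\mathbb E\big[q\,|\delta|^p\,\mathbf 1\{a\text{ good}\}\big]\le K_\varepsilon D_\lambda(\mu),\qquad K_\varepsilon=2\max\Big\{L^{1+\beta},\frac1{c_\beta\,\varepsilon^{1+\beta}}\Big\}. \tag{5}$$

Under Assumption 2.1 every $a$ is good, so $K=K_{1/2}$ works. Appendix A deduces the lemma from (5) under Assumption 2.2. ∎

### 4.3 A smoothed minimum

To bound the decrease of $M_t$ in (3), we replace the minimum by a smooth substitute. For a continuous convex $H$ on $\Omega$ and $\theta>0$, define

$$\Psi_\theta(H)=\theta\log\frac{\int_\Omega e^{-H(\mu)/\theta}\,d\mu}{\int_\Omega e^{-2H(\mu)/\theta}\,d\mu}.$$

Either integral alone depends on the volume of the set of near-minimizers, which can be very small. Taking the ratio cancels this dependence. For $j=1,2$, let $\langle\cdot\rangle_j$ denote the average over $\Omega$ under the probability density proportional to $e^{-jH/\theta}$.

**Lemma 4.2.** *We have*

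$$\min H\le\Psi_\theta(H)\le\min H+m\theta\qquad\text{and}\qquad\langle H\rangle_2\le\min H+m\theta/2.$$

*Proof.* Adding a constant to $H$ adds it to each side, so assume $\min H=H(\mu^*)=0$. Then $Z(s)=\int_\Omega e^{-sH}$ is nonincreasing in $s>0$.

For $\alpha\in(0,1]$, the map $\mu\mapsto\mu^*+\alpha(\mu-\mu^*)$ sends $\Omega$ into itself and has Jacobian $\alpha^m$. By convexity, $H(\mu^*+\alpha(\mu-\mu^*))\le\alpha H(\mu)$. Hence $Z(s)\ge\alpha^mZ(\alpha s)$, which says that $s^mZ(s)$ is nondecreasing.

The two monotonicity statements give $1\le Z(1/\theta)/Z(2/\theta)\le2^m$, which proves the first claim. Differentiating $\log(s^mZ(s))$ gives $-Z'(s)/Z(s)\le m/s$. At $s=2/\theta$ this is the second claim. ∎

Let $\mathbb E_{t-1}$ denote expectation given the history before period $t$. This history determines $H_{t-1}$, $\lambda_t$ and the event $\{t\le\sigma\}$.

**Lemma 4.3 (One-period loss).** *Let $\theta\ge4L$, $t\ge1$ and $n=T-t$. On the event $\{t\le\sigma\}$,*

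$$\mathbb E_{t-1}\big[\Psi_\theta(H_{t-1})-\Psi_\theta(H_t)\big]\ \le\ \frac{3m\theta}{n}+\frac4\theta\Big(\frac{Km\theta}{n}\Big)^{2/p}.$$

*Proof.* On this event, $n\ge1$ and every coordinate of $b_{t-1}$ is at least $\bar A$. Write $\lambda=\lambda_t$. The request always fits, so $x_t=\mathbf 1\{r_t\ge a_t^\top\lambda\}$. Moreover $\lambda\in\Omega$: otherwise, scaling it down until $\sum_i\lambda_i=\bar r/\underline A$ would keep $G=0$ and strictly lower the objective in (1). Write $D=D_\lambda$, and form the averages $\langle\cdot\rangle_j$ with $H=H_{t-1}$.

*Step 1: the divergence is small on average.* The optimality condition for (1) is $(b_{t-1}+n\nabla G(\lambda))^\top(\mu-\lambda)\ge0$. Thus, for $\mu\in\Omega$,

$$H_{t-1}(\mu)-H_{t-1}(\lambda)\ \ge\ nD(\mu)+G(\mu)-G(\lambda)\ \ge\ nD(\mu)-L.$$

Averaging and applying Lemma 4.2 gives

$$\langle D\rangle_2\le\frac{m\theta/2+L}{n}\le\frac{m\theta}n. \tag{6}$$

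*Step 2: the divergence controls the increment.* By definition, $H_{t-1}(\mu)-H_t(\mu)=\xi+U(\mu)$, where

$$\xi=G(\lambda)-x_t(r_t-a_t^\top\lambda),\qquad U(\mu)=G(\mu)-G(\lambda)+x_t\,a_t^\top(\mu-\lambda).$$

We have $\mathbb E_{t-1}\xi=0$, $\mathbb E_{t-1}U=D$ and $|U|\le2L\le\theta/2$. The conditional variance of $U(\mu)$ is at most $\mathbb E_{t-1}[x_t(a_t^\top(\mu-\lambda))^2]$. By Jensen's inequality and Lemma 4.1, this is at most $(KD(\mu))^{2/p}$. Since $D\le L\le\theta/4$,

$$\mathbb E_{t-1}U^2\le D^2+(KD)^{2/p}\le\frac\theta4D+(KD)^{2/p}. \tag{7}$$

*Step 3: expansion.* Since $\xi$ does not depend on $\mu$,

$$\begin{aligned}\Psi_\theta(H_{t-1})-\Psi_\theta(H_t)&=\xi+\theta\log\langle e^{2U/\theta}\rangle_2-\theta\log\langle e^{U/\theta}\rangle_1\\&\le\xi+\Big\langle2U+\frac4\theta U^2\Big\rangle_2-\langle U\rangle_1.\end{aligned}$$

For the first logarithm we used $\log v\le v-1$ and $e^z\le1+z+z^2$ for $|z|\le1$. For the second we used Jensen's inequality.

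Now apply $\mathbb E_{t-1}$, which commutes with both averages. The term $\xi$ vanishes, and the last term becomes $-\langle D\rangle_1\le0$. By (7) and the concavity of $v\mapsto v^{2/p}$, the result is at most

$$3\langle D\rangle_2+\frac4\theta\big(K\langle D\rangle_2\big)^{2/p}.$$

Inequality (6) completes the proof. ∎

### 4.4 Proof of Theorem 3.1

We divide the horizon into dyadic blocks and use one value of $\theta$ on each. Let $J=\lceil\log_2T\rceil$ and $t_k=\max\{T-2^k,0\}$, so that $t_0=T-1$ and $t_J=0$.

Fix $0\le k<J$, and put $N=2^k$ and $\theta=4LN^\gamma$. The block $t_{k+1}<t\le t_k$ has at most $N$ periods, each with $T-t\ge N$. Lemma 4.2 at the two ends of the block, followed by Lemma 4.3, gives

$$\begin{aligned}\mathbb E\big[M_{t_{k+1}\wedge\sigma}-M_{t_k\wedge\sigma}\big]&\le m\theta+\sum_{t_{k+1}<t\le t_k}\mathbb E\Big[\mathbf 1\{t\le\sigma\}\big(\Psi_\theta(H_{t-1})-\Psi_\theta(H_t)\big)\Big]\\&\le4m\theta+4(Km)^{2/p}(N/\theta)^{1-2/p}\\&=C\,N^\gamma.\end{aligned}$$

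The last step uses $(1-\gamma)(1-2/p)=\gamma$. Summing over $k$ and using (3),

$$V^{\rm fluid}-\mathbb ER_T\le L+C\sum_{k=0}^{J-1}2^{k\gamma}.$$

If $\beta=0$, the sum equals $J$. If $\beta>0$, it is at most $T^\gamma/(1-2^{-\gamma})$, because $2^{J-1}<T$. ∎

## 5 Concluding Remarks

Apart from boundedness and the absence of ties, the proof uses the request distribution only through Lemma 4.1. Theorem 3.1 therefore holds for any other distribution with these three properties. Degeneracy needs no separate treatment, since Lemma 4.2 holds whatever the location and shape of the set of minimizers.

Lemma 4.1 can fail when the reward distribution has gaps, and CE can then lose order $\sqrt T$ (Besbes, Kanoria and Kumar, 2024). We do not know whether a similar potential would shorten the analysis of the policies designed for that case.

## Appendix A. Proof of Lemma 4.1 under Assumption 2.2

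We keep the notation of Section 4.2. Put $w=c_\nu^{-1/\nu}$. Applying (2) to the whole support gives $u(a)-l(a)\ge w$, and so $w\le L$. Set

$$\varepsilon=\frac w{4L},\qquad \rho=\min\Big\{r_0,\ \frac{w}{4(c_L+\bar r/\underline A)}\Big\},\qquad \kappa=\min_{z\in S,\ \|v\|=1}\int_{S\cap B(z,\rho)}|a^\top v|^p\,da.$$

None of these depends on $\lambda$ or $\mu$. The integral is continuous in $(z,v)$. It is also positive, because $S\cap B(z,\rho)$ has positive probability and hence positive volume. By compactness, $\kappa>0$.

The function $g(a)=a^\top\lambda-l(a)$ is Lipschitz on $S$ with constant $c_L+\bar r/\underline A$. Any $a$ with $g(a)\ge w/4$ is good. So if $g>w/2$ on all of $S$, then (5) proves the inequality with constant $K_\varepsilon$.

Otherwise, we claim that there is $z\in S$ such that every $a\in S\cap B(z,\rho)$ is good and has $g(a)\le3w/4$.

* If $g(z)=w/2$ for some $z\in S$, take that point. Then $w/4\le g\le3w/4$ on $S\cap B(z,\rho)$.
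* If there is no such point, then $g<w/2$ on all of $S$, since $S$ is connected. Take $z=a_o$. Then $l=0$ on $S\cap B(z,\rho)$.

On $S\cap B(z,\rho)$ we therefore have $a^\top\lambda\le u(a)-w/4$. By (2), $q\ge q_0:=c_\beta(w/4)^{1+\beta}$ there. Now (5) yields

$$K_\varepsilon D_\lambda(\mu)\ \ge\ q_0\,l_f\,\kappa\,\|\mu-\lambda\|^p\ \ge\ \frac{q_0\,l_f\,\kappa}{(\sqrt m\,\bar A)^p}\ \mathbb E\big[x_\lambda|a^\top(\mu-\lambda)|^p\big].$$

The lemma follows with $K=K_\varepsilon\max\{1,(\sqrt m\,\bar A)^p/(q_0\,l_f\,\kappa)\}$. ∎
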